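\documentclass[letterpaper, 10pt, conference]{ieeeconf}

\usepackage{amsmath}
\usepackage{amssymb}
\let\proof\relax
\let\endproof\relax
\usepackage{amsthm}
\usepackage{enumerate}
\usepackage[noadjust]{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\myspan}{\mathrm{span}}
\newcommand{\kp}{k_{\mathrm P}}
\newcommand{\ki}{k_{\mathrm I}}

\begin{document}

\title{The Limits of Local Design in Linear Formation Maneuvering}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper proves two limits on formation maneuver control in $\R^d$ when each follower must derive its controller from the part of the target formation within $r$ hops. The controllers may be any finite-dimensional linear time-invariant systems that depend piecewise continuously on these data. The agents are anonymous, are not told who leads, and exchange no messages while moving. The bearing-based proportional-integral law is such a design with $r=1$. We first show that its range cannot be enlarged: a design that achieves translation and scaling at almost every bearing localizable formation does so at almost no other. This holds on all undirected graphs if $r=1$, and on graphs of minimum degree at least three and girth greater than $2r$ if $r\ge2$. We then show that, for any $r$ and $k$, no design achieves planar rotation at almost every target of every network with a $k$-connected sensing graph and two or more leaders. The same holds for affine maneuvers with $d+1$ or more leaders. In contrast, if the whole target is known, two disjoint paths from each follower to the leaders generically suffice for scaling and for planar rotation.
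\end{abstract}

\section{Introduction}

In formation maneuver control, a few leaders move and the followers must keep the formation within a prescribed family of shapes. Zhao and Zelazo \cite{ZZ15,ZZ17} showed that translation and scaling can be obtained by specifying the target through bearings. Their law needs no design stage. Each follower builds its gains from its own desired bearings, without knowing the graph or who leads, and the closed loop is stable whenever the formation is bearing localizable \cite{ZZ16}.

Other linear laws use the same measurements, namely relative positions, and achieve more. Complex Laplacian laws add planar rotation and need only a $2$-rooted graph \cite{Lin14,Marina}. Related laws allow affine maneuvers \cite{Lin16,Zhao18} or a separate scale along each axis \cite{HeJing}. Their stabilizing gains, however, are in general computed from the entire target. Existing ways to localize this computation rely on special structure, such as incrementally grown frameworks \cite{Framework}, decompositions into paths \cite{HeJing}, clusters \cite{LLR} or simplicial elements \cite{CaoXie}. Two questions therefore arise. Is bearing localizability a real requirement of locally designed scale control, or only a feature of one law? Can rotation be controlled by a law that is designed as locally as the bearing law?

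We answer both questions for linear time-invariant controllers of any order that use no run-time communication. Each is chosen, piecewise continuously, from the target within $r$ hops by an anonymous agent that does not know who leads. Theorem~\ref{thm_scale} shows that a design which works wherever the bearing law works obeys, in steady state, nothing but bearing constraints. Up to a null set of targets it thus works nowhere else. For $r=1$ this covers all undirected graphs, and for $r\ge2$ it covers graphs of minimum degree at least three and girth greater than $2r$. Theorem~\ref{thm_rot} shows that no radius $r$ and no level of connectivity make planar rotation, axis-wise scaling or affine maneuvers possible on all networks that have enough leaders to determine the maneuver. Both theorems allow a design to fail on a null set of targets, so a single singular target proves nothing. Proposition~\ref{prop_central} shows that, for scaling and for planar rotation, the limits disappear when the whole target is known.

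The closest earlier work we know is that of Belabbas \cite{Bel}. For one directed four-agent formation with distance constraints, he showed that stabilizing gains cannot be computed from the agents' own target distances. The idea that singular configurations obstruct local design is his. Other known limits concern performance rather than stability, either under limited model information \cite{LD} or in large lattices \cite{Bamieh,Tegling}. We also borrow the comparison of locally indistinguishable networks from distributed computing \cite{Angluin,Linial}, and a fixed-point argument in the spirit of Brockett's condition \cite{Brockett}. The new ingredient is Lemma~\ref{lem_dual}. It shows that stability of a network in which one leader has been split into many forces a linear dependence among the steady-state gains. Both theorems follow by playing this dependence against stability on other networks.

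\section{Notations and Preliminaries}

\subsection{Notations}

Throughout, $d\ge2$, and graphs are finite, simple and undirected. The vertex set of $\G$ is $\V$, and $\N_i$ is the set of neighbors of $i$. A \emph{network} $(\G,F)$ is a graph with a nonempty set $F\subset\V$ of followers. All other vertices are leaders. A \emph{target} $q$ assigns a point $q_i\in\R^d$ to each vertex, and $e_{ij}\triangleq q_j-q_i$. The phrase ``almost every'' (a.e.) refers to Lebesgue measure.

A \emph{maneuver space} $\M$ is a linear space of affine maps $\R^d\to\R^d$ that contains the constant maps and the identity. The smallest one consists of the translations and scalings,
\[
\M_0\triangleq\{x\mapsto cx+b:\ c\in\R,\ b\in\R^d\}.
\]

\subsection{Preliminaries to Bearing Localizability}

A \emph{bearing motion} is a family $\delta=(\delta_i)_{i\in\V}$ in $\R^d$ with $\delta_j-\delta_i\in\myspan\{e_{ij}\}$ on every edge.

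\begin{definition}[Localizability \cite{ZZ16}]
A network is \emph{localizable} at $q$ if every bearing motion that vanishes on the leaders is zero. It is \emph{generically localizable} if this holds at a.e.\ $q$.
\end{definition}

Localizability is a rank condition on a matrix polynomial in $q$, so it holds either almost everywhere or almost nowhere.

Our test graphs are built from the following pieces. Take a nonempty rooted forest in which every vertex that is not a leaf has at least two children. Add two adjacent \emph{core} vertices and join both to every leaf. We call the result a \emph{body}. A \emph{bar} is an edge, or a body with two vertices marked as its ends. A \emph{chain} is a sequence of bars in which consecutive bars share an end and there is no other overlap.

\begin{lemma}\label{lem_body}
At a.e.\ target, every bearing motion $\delta$ has the following properties.
\begin{enumerate}[(a)]
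\item On an edge or a body, $\delta_i=\phi(q_i)$ for some $\phi\in\M_0$.
\item If three vertices of a body are joined to three distinct outside vertices, one each, at which $\delta$ vanishes, then $\delta$ vanishes on the body.
\item If $\delta$ vanishes at both extremities of a chain of at most $d$ bars, then it vanishes on the chain.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The case of an edge is the definition. For a body, subtract an element of $\M_0$ so that $\delta$ vanishes on the core. If $\delta$ vanishes at two neighbors of a vertex, and the two edges are not parallel, then it vanishes at that vertex. Apply this to the leaves and proceed upward.

(b) Let $\phi(x)=cx+b$ be given by (a), and consider the lines spanned by the three edges. If $c\ne0$, they all pass through $-b/c$. If $c=0$ and $b\neq0$, they are parallel. Neither happens at a.e.\ target.

(c) The end-to-end vectors of the bars, weighted by their factors $c$ from (a), sum to zero. These vectors are linearly independent at a.e.\ target. Hence all factors vanish and $\delta$ is constant.
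\end{proof}

\section{Problem Statement of Locally Designed Formation Maneuvering}

Fix a \emph{design radius} $r\ge1$. The \emph{view} of agent $i$ is the graph, rooted at $i$, formed by $i$ and all edges that have an endpoint at distance less than $r$ from $i$. The \emph{geometry} of the view is the list of vectors $q_j-q_i$ over its vertices $j$. For $r=1$, the view is a star and its geometry is the list of desired relative positions of the neighbors.

\begin{definition}[Design Rule]\label{def_rule}
A \emph{rule} of radius $r$ assigns to each view and geometry a finite-dimensional real system
\begin{align}\label{eq_agent}
\dot x_i=A_ix_i+\sum_{j\in\N_i}B_{ij}p_j,\qquad p_i=C_ix_i ,
\end{align}
where $p_j\in\R^d$ is the actual position of agent $j$. The assignment does not depend on vertex labels or on which vertices are leaders. For each view there is an open set of geometries, with null complement, on which the order of \eqref{eq_agent} is locally constant and its matrices are continuous.
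\end{definition}

System \eqref{eq_agent} describes an agent together with its controller. It covers single and higher-order integrators, matrix gains, integral action, observers and the use of a common compass. The continuity requirement admits case distinctions and every semialgebraic recipe of bounded order. The followers run \eqref{eq_agent}, and the leader positions are inputs.

\begin{definition}[Success]
A rule \emph{succeeds} for $\M$ on $(\G,F)$ at $q$ if the following hold.
\begin{enumerate}[(a)]
\item The closed-loop matrix of the states $(x_i)_{i\in F}$ is Hurwitz.
\item For every $\phi\in\M$, if each leader $j$ is held at $\phi(q_j)$, then $p_i(t)\to\phi(q_i)$ for all $i\in F$.
\end{enumerate}
\end{definition}

Only stationary leaders appear in this definition. Our negative results therefore apply all the more to laws that must also track moving leaders.

The law of \cite{ZZ15} is
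\begin{align}\label{eq_PI}
\dot p_i=-\kp\dot\xi_i-\ki\xi_i,\qquad \dot\xi_i=\sum_{j\in\N_i}P_{ij}(p_i-p_j),
\end{align}
with $P_{ij}=I_d-e_{ij}e_{ij}^T/\|e_{ij}\|^2$ and $\kp,\ki>0$. It is a rule of radius one. Its characteristic polynomial is $\prod_\sigma(s^2+\kp\sigma s+\ki\sigma)$, where $\sigma\ge0$ runs over the eigenvalues of the follower block of the bearing Laplacian. This block is nonsingular exactly at localizable targets \cite{ZZ16}, so \eqref{eq_PI} succeeds for $\M_0$ exactly there.

\begin{problem}\label{prob}
Is there a rule that succeeds wherever \eqref{eq_PI} does, and on further formations too? Is there a rule that succeeds for rotations, or for affine maneuvers, on all sufficiently connected networks?
\end{problem}

The first question concerns rules with the following property.

\begin{assumption}\label{ass}
The rule succeeds for $\M_0$ at a.e.\ target on every generically localizable network.
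\end{assumption}

\section{Obstructions to Local Design}

We first reduce success to statements about steady-state gains and derive the basic obstruction. We then treat the two questions of Problem~\ref{prob} in turn.

\subsection{Steady-State Gains}

When $A_i$ is Hurwitz, define for $s\ge0$
\[
T_{ij}(s)\triangleq C_i(sI-A_i)^{-1}B_{ij},\qquad T_{ij}\triangleq T_{ij}(0),
\]
and put $T_{ij}(s)=0$ for $j\notin\N_i$. Fix a maneuver space $\M$. A geometry is \emph{regular} if, throughout some neighborhood of it, the matrices in \eqref{eq_agent} are continuous, $A_i$ is Hurwitz, and
\begin{align}\label{eq_reproduce}
\sum_{j\in\N_i}T_{ij}\,\phi(q_j)=\phi(q_i),\quad\forall\phi\in\M .
\end{align}
Taking $\phi$ constant gives $\sum_jT_{ij}=I_d$. A target is \emph{regular} if its points are distinct and every vertex has a regular geometry.

\begin{lemma}\label{lem_regular}
Let $\Gamma$ be a view. Suppose the rule succeeds for $\M$ at a.e.\ target on the network with graph $\Gamma$ whose only follower is the root. Then a.e.\ geometry of $\Gamma$ is regular.
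\end{lemma}
\begin{proof}
In this network the root $i$ has view $\Gamma$, the closed-loop matrix is $A_i$, and condition (b) of success is \eqref{eq_reproduce}. Within the continuity set, the geometries with $A_i$ Hurwitz form an open set with null complement. Identity \eqref{eq_reproduce} holds a.e.\ on it, and so everywhere on it by continuity.
\end{proof}

The map from targets to the geometry of a given view is linear and onto. Hence a.e.\ target of $\G$ is regular if Lemma~\ref{lem_regular} applies to all views in $\G$. Define
\[
L_F(s)\triangleq I-[T_{ij}(s)]_{i,j\in F},\qquad L_F\triangleq L_F(0).
\]

\begin{lemma}\label{lem_eig}
Let $A_i$ be Hurwitz for all $i\in F$. If $L_F(s)$ is singular for some $s\ge0$, then $s$ is a closed-loop eigenvalue of $(\G,F)$. In particular, success implies that $L_F$ is nonsingular.
\end{lemma}
\begin{proof}
Let $L_F(s)\delta=0$ with $\delta\ne0$, and put $x_i=(sI-A_i)^{-1}\sum_{j\in\N_i\cap F}B_{ij}\delta_j$. Then $C_ix_i=\delta_i$, so $(x_i)_{i\in F}$ is an eigenvector for $s$.
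\end{proof}

\subsection{Splitting a Leader}

Let $o$ be a vertex of $\G$. The \emph{split network} $\G^o$ is obtained as follows. Its followers are the vertices of $\G-o$, with the edges among them. For each $j\in\N_o$, add a new copy $\G_j$ of $\G$ with the edge $\{o,j\}$ removed, make all its vertices leaders, and join the follower $j$ to the copy $o_j$ of $o$ in $\G_j$. Thus each neighbor of $o$ now has a leader of its own. The remaining vertices of $\G_j$ serve only to keep the views intact. A target $q$ of $\G$ \emph{lifts} to $\G^o$ by placing each copy at the position of its original.

\begin{lemma}\label{lem_view}
If $o$ lies on no cycle of length at most $2r$, then every follower has the same view and geometry in $\G^o$, at the lifted target, as it has in $\G$.
\end{lemma}
\begin{proof}
Let $\Gamma$ be the view of $i\ne o$ in $\G$. If $o\notin\Gamma$, nothing changes. Otherwise take a breadth-first tree of $\Gamma$ from $i$. Let $j$ be the parent of $o$, and let $U$ consist of $o$ and its descendants. An edge of $\Gamma$ leaving $U$, other than $\{o,j\}$, would close a cycle through $o$ of length at most $(r-1)+r+1$. So there is no such edge. Map $\Gamma-U$ to itself and $U$ to its copy in $\G_j$. This embeds $\Gamma$ in $\G^o$, preserves positions, and accounts for all edges at the vertices of depth less than $r$.
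\end{proof}

At the lifted target all the leaders $o_j$ coincide, although no follower can see this. Scaling about their common position is then a neutral mode. The next lemma shows that moving the leaders apart makes this mode unstable unless the gains are dependent.

\begin{lemma}[Forced Dependence]\label{lem_dual}
Let $q$ be a regular target of $\G$, and let $o$ lie on no cycle of length at most $2r$. Suppose the closed loop of $\G^o$ is Hurwitz at a.e.\ target. Then there is a nonzero family $\lambda=(\lambda_i)_{i\in\V}$ in $\R^d$ with $\lambda_o=0$ and
\begin{align}
\lambda_j^T&=\sum_{i\in\N_j}\lambda_i^TT_{ij}, && j\ne o,\label{eq_column}\\
\lambda_j^TT_{jo}&=0, && j\in\N_o.\label{eq_flux}
\end{align}
\end{lemma}
\begin{proof}
Let $F=\V\setminus\{o\}$ and $z=(q_i-q_o)_{i\in F}\neq0$. Starting from the lifted target, translate each copy $\G_j$ by $\varepsilon_j\in\R^d$. By Lemma~\ref{lem_view}, all followers have regular geometries for small $\varepsilon=(\varepsilon_j)$. Let $L(s,\varepsilon)$ be the matrix $L_F(s)$ at this target. Let $K(\varepsilon)$ be the matrix of steady-state gains from the leaders $o_j$ to the followers. Both are continuous, and $K(0)$ has the blocks $T_{jo}$, one in each block column. Identity \eqref{eq_reproduce} with $\phi(x)=x-q_o$ gives
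\begin{align}\label{eq_mode}
L(0,\varepsilon)z=K(\varepsilon)\varepsilon .
\end{align}

The lemma asserts that the rows of $[L(0,0)\ \ K(0)]$ are dependent. Suppose they are not. Then there are linear maps $\eta(\zeta)$ and $\varepsilon(\zeta)$ with
\[
L(0,0)\eta(\zeta)+K(0)\varepsilon(\zeta)=\zeta,\quad\forall\zeta\in\R^{d|F|}.
\]
Define $H(s,\zeta)=L(s,\varepsilon(\zeta))(z+\eta(\zeta))$. By \eqref{eq_mode} and continuity, $\|H(0,\zeta)-\zeta\|/\|\zeta\|\to0$ as $\zeta\to0$. Choose $\rho>0$ so small that, on the ball $\|\zeta\|\le\rho$, the geometries are regular, $\|\eta(\zeta)\|<\|z\|$, and $\|H(0,\zeta)-\zeta\|\le\rho/2$. Then choose $s>0$ so small that $\|H(s,\zeta)-H(0,\zeta)\|\le\rho/2$ on this ball.

The continuous map $\zeta\mapsto\zeta-H(s,\zeta)$ sends the ball into itself. By Brouwer's theorem it has a fixed point, at which $H(s,\zeta)=0$ while $z+\eta(\zeta)\ne0$. By Lemma~\ref{lem_eig}, $\G^o$ has the eigenvalue $s>0$ at the corresponding target. The closed-loop matrix is continuous near that target, so it is unstable on a nonempty open set of targets. This contradicts the hypothesis.
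\end{proof}

For the law \eqref{eq_PI} one has $T_{ij}=D_i^{-1}P_{ij}$ with $D_i=\sum_jP_{ij}$, and $\lambda_i=D_i(q_i-q_o)$ satisfies \eqref{eq_column} and \eqref{eq_flux}. We will exploit such families $\lambda$ through the following identity.

\begin{lemma}[Cut Identity]\label{lem_cut}
Let $\lambda$ be as in Lemma~\ref{lem_dual} and let $S\subset\V\setminus\{o\}$. Let $\partial S$ be the set of vertices outside $S\cup\{o\}$ that have a neighbor in $S$. If $\phi\in\M$ vanishes at $q_i$ for all $i\in\partial S$, then
\[
\sum_{i\in\partial S}\ \sum_{j\in\N_i\cap S}\lambda_i^TT_{ij}\phi(q_j)=0 .
\]
\end{lemma}
\begin{proof}
Multiply \eqref{eq_column} by $\phi(q_j)$ and sum over $j\in S$:
\[
\sum_{j\in S}\lambda_j^T\phi(q_j)=\sum_{i\in S\cup\partial S}\ \sum_{j\in\N_i\cap S}\lambda_i^TT_{ij}\phi(q_j).
\]
For $i\in S$ the inner sum may be extended to all of $\N_i$. Indeed, the terms with $j\in\partial S$ vanish by hypothesis, and the term with $j=o$ vanishes by \eqref{eq_flux}. By \eqref{eq_reproduce} the inner sum then equals $\lambda_i^T\phi(q_i)$. These terms cancel the left side.
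\end{proof}

\subsection{Translational and Scaling Maneuvers}

In this subsection $\M=\M_0$. A network with one follower of degree at least two is generically localizable. So, under Assumption~\ref{ass}, Lemma~\ref{lem_regular} applies to every view whose root has degree at least two.

For $r=1$, call a view \emph{branching} if its root has degree at least two. For $r\ge2$, call it branching if it is a tree in which every vertex of depth less than $r$ has degree at least three. The next result says that, in steady state, an agent with such a view cannot respond to the length of any single edge.

\begin{proposition}[Bearing Constraints Are Forced]\label{prop_edge}
Let Assumption~\ref{ass} hold. Let $\Gamma$ be a branching view with root $a$, and let $b\in\N_a$. Then $T_{ab}e_{ab}=0$ for a.e.\ geometry of $\Gamma$.
\end{proposition}
\begin{proof}
We construct a basis of $\R^d$ whose vectors are all orthogonal to $T_{ab}e_{ab}$.

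\emph{Step 1: two test graphs.} Give three children to each vertex of $\Gamma$ at depth $r$, and call the resulting tree $\Gamma'$. Let $\G'$ be the body whose forest is $\Gamma'$.

The second graph $\G$ is a ring of $d+1$ bars. Its \emph{joints}, in cyclic order, are $a,v_0,\dots,v_{d-1}$ with $v_0=b$. The bars are the edge $\{a,b\}$, bodies $\B_\alpha$ with ends $v_{\alpha-1}$ and $v_\alpha$ for $1\le\alpha\le d-1$, and a closing bar $\B_0$ with ends $v_{d-1}$ and $a$. The forest of each body consists of two trees, rooted at its ends and chosen as follows.
\begin{itemize}
\item The tree at $b$ in $\B_1$ is the subtree of $\Gamma'$ at $b$.
\item If $a$ has degree at least three, then $\B_0$ is a body, and its tree at $a$ is the rest of $\Gamma'$.
\item If $a$ has degree two, so that $r=1$, then $v_{d-1}$ is the other neighbor of $a$ and $\B_0$ is the edge between them. The tree at $v_{d-1}$ in $\B_{d-1}$ is the subtree of $\Gamma'$ at that neighbor.
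\item Every other tree is complete ternary of depth $r$.
\end{itemize}
Both graphs have minimum degree at least two, and in both the view of $a$ is $\Gamma$. In both, every cycle meets a core. The vertex $b$ in $\G'$, and each $v_\alpha$ in $\G$, is at distance greater than $r$ from all cores. Hence none of them lies on a cycle of length at most $2r$.

\emph{Step 2: networks on which the rule succeeds.} Let $W$ be the vertex set of $\B_1\cup\dots\cup\B_{d-1}$ with $v_{d-1}$ removed. The following networks are generically localizable.
\begin{enumerate}[(i)]
\item $\G'$ with leaders $a$ and $b$, by Lemma~\ref{lem_body}(a).
\item $\G$ with two consecutive joints as leaders, and also $(\G,W)$, by Lemma~\ref{lem_body}(c).
\item The split network $(\G')^b$. If $a$ has degree at least three, then $\G'-b$ is a body. At least three of its vertices have their own leaders, so Lemma~\ref{lem_body}(b) applies. If $a$ has degree two, the same holds for $\G'-\{a,b\}$, because $b$ has three children. The vertex $a$ is then fixed by its two neighbors.
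\item The split networks $\G^{v_\alpha}$ for $1\le\alpha\le d-1$. In each body that ends at $v_\alpha$, this vertex has three children. By Lemma~\ref{lem_body}(b), a bearing motion that vanishes on the leaders vanishes on the rest of each such body. There is at least one, namely $\B_\alpha$. The remaining bars form a chain of at most $d$ bars with both extremities fixed, so Lemma~\ref{lem_body}(c) applies.
\end{enumerate}
By Assumption~\ref{ass} and Fubini's theorem, a.e.\ geometry of $\Gamma$ extends to regular targets of $\G'$ and of $\G$ at which the rule succeeds on the networks (i) and (ii). Fix such a geometry and such targets. The matrices $L_F$ of these networks are nonsingular by Lemma~\ref{lem_eig}. The gain $T_{ab}$ is the same in both graphs.

\emph{Step 3: $d$ orthogonal vectors.} By (iii), Lemma~\ref{lem_dual} applies to $\G'$ with $o=b$. Let $u_0$ be the value at $a$ of the resulting family. If $u_0$ were zero, the family would be a left null vector of the matrix $L_F$ of network (i). Thus
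\begin{align}\label{eq_u0}
u_0\ne0,\qquad u_0^TT_{ab}=0 ,
\end{align}
where the second statement is \eqref{eq_flux}.

By (iv), Lemma~\ref{lem_dual} applies to $\G$ with $o=v_\alpha$ for $1\le\alpha\le d-1$. Let $\lambda^{\alpha}$ be the resulting family, and put $u_\alpha=\lambda^\alpha_a$. The network (ii) with leaders $v_{\alpha-1}$ and $v_\alpha$ shows in the same way that
\begin{align}\label{eq_pivot}
\lambda^\alpha_{v_{\alpha-1}}\ne0 .
\end{align}
Let $S$ be the vertex set of $\B_1\cup\dots\cup\B_\alpha$ with $v_\alpha$ removed. Then $\partial S=\{a\}$ and $\N_a\cap S=\{b\}$. Lemma~\ref{lem_cut} with $\phi(x)=x-q_a$ gives $u_\alpha^TT_{ab}e_{ab}=0$. By \eqref{eq_u0}, this also holds for $\alpha=0$.

\emph{Step 4: independence.} Define families $\mu^\alpha$ on $\G$. For $\alpha\ge1$, let $\mu^\alpha$ agree with $\lambda^\alpha$ at $a$ and on $\B_1\cup\dots\cup\B_\alpha$, and vanish elsewhere. Let $\mu^0$ equal $u_0$ at $a$ and vanish elsewhere.

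Each $\mu^\alpha$ satisfies \eqref{eq_column} at every $j\in W$. For $j$ before $v_\alpha$ along the chain, the equation is the one satisfied by $\lambda^\alpha$. For $j=v_\alpha$, both sides vanish by \eqref{eq_flux} or \eqref{eq_u0}. For $j$ after $v_\alpha$, all terms are zero.

Suppose $\sum_\alpha c_\alpha u_\alpha=0$ nontrivially, and let $\beta$ be the largest index with $c_\beta\ne0$. By \eqref{eq_u0}, $\beta\ge1$. The family $\mu=\sum_\alpha c_\alpha\mu^\alpha$ vanishes at $a$ and at $v_{d-1}$, so it is supported on $W$. It is therefore a left null vector of the nonsingular matrix $L_W$, and $\mu=0$. However, $\mu^\alpha$ vanishes at $v_{\beta-1}$ for every $\alpha<\beta$, so
\[
\mu_{v_{\beta-1}}=c_\beta\lambda^\beta_{v_{\beta-1}}\ne0
\]
by \eqref{eq_pivot}. This contradiction shows that $u_0,\dots,u_{d-1}$ is a basis of $\R^d$. Hence $T_{ab}e_{ab}=0$.
\end{proof}

\begin{theorem}[Maximality of the Bearing Law]\label{thm_scale}
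Let a rule of radius $r$ satisfy Assumption~\ref{ass}, and let $(\G,F)$ be a network. If $r\ge2$, suppose that $\G$ has minimum degree at least three and girth greater than $2r$. Then, for a.e.\ $q$, the rule succeeds for $\M_0$ on $(\G,F)$ at $q$ if and only if the network is localizable at $q$.
\end{theorem}
\begin{proof}
Sufficiency is Assumption~\ref{ass}. For necessity, suppose first that every follower has a branching view. At a.e.\ $q$ the geometries of the followers are regular, and Proposition~\ref{prop_edge} applies to all their edges. If the network is not localizable at $q$, take a nonzero bearing motion $\delta$ that vanishes on the leaders. For $i\in F$,
\[
\delta_i-\sum_{j\in\N_i}T_{ij}\delta_j=-\sum_{j\in\N_i}T_{ij}(\delta_j-\delta_i)=0,
\]
because $\delta_j-\delta_i$ is a multiple of $e_{ij}$. So $L_F$ is singular, and the rule fails by Lemma~\ref{lem_eig}.

In the remaining case, $r=1$ and some follower $i$ has at most one neighbor. Suppose the rule succeeds at a target with distinct points. If $i$ has no neighbor, its limit state for a nonzero constant $\phi$ is a null vector of $A_i$, which contradicts stability. If it has one neighbor $j$, each $\phi\in\M_0$ yields a limit state $x_i$ with
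\[
A_ix_i+B_{ij}\phi(q_j)=0,\qquad C_ix_i=\phi(q_i).
\]
The linear map $\phi\mapsto(x_i,\phi(q_j))$ is injective, so $[A_i\ B_{ij}]$ has nullity at least $d+1$. This matrix has only $d$ more columns than rows. Its rows are therefore dependent, and the closed-loop matrix is singular. This again contradicts stability.
\end{proof}

A follower that measures relative positions can see that two of its edges disagree about the scale. Theorem~\ref{thm_scale} says that no rule of radius one can put this information to use in steady state without losing some of the formations that \eqref{eq_PI} controls.

\subsection{Rotational and Affine Maneuvers}

Call $\M$ \emph{$m$-free} if there are $m$ points at which the values of $\phi\in\M$ can be prescribed arbitrarily and determine $\phi$. The same then holds for a.e.\ $m$ points. Thus $m$ is the least number of leaders that can specify a maneuver, and $m\ge2$. The following spaces are of this kind:
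\begin{itemize}
\item planar similarities $x\mapsto cx+b$ with $c,b\in\C$, where $m=2$;
\item translations with a separate scaling of each axis, where $m=2$;
\item in $\R^3$, horizontal similarities with a separate vertical scaling and translation, where $m=2$;
\item all affine maps, where $m=d+1$.
\end{itemize}
The space $\M_0$ is not, since its dimension $d+1$ is not a multiple of $d$.

The \emph{sensing graph} of a network has as vertices the followers and the leaders adjacent to them. It contains every edge incident to a follower, and its leaders are regarded as mutually adjacent. If the sensing graph is $6$-connected and has two or more leaders, then \eqref{eq_PI} succeeds at a.e.\ target. Indeed, $6$-connected graphs contain spanning Laman graphs \cite{LY}, and these are generically bearing rigid in every dimension \cite{Laman}. No statement of this type holds for the spaces listed above.

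\begin{theorem}[Impossibility of Local Design]\label{thm_rot}
Let $\M$ be $m$-free, and let $r,k\ge1$. For every rule of radius $r$ there is a network whose sensing graph is $k$-connected and contains at least $m$ leaders, and on which the rule fails for $\M$ at a set of targets of positive measure.
\end{theorem}
\begin{proof}
We may assume $k\ge m$. Call a network \emph{admissible} if its sensing graph is as in the statement, and suppose that the rule succeeds a.e.\ on every admissible network. A network with one follower of degree at least $k$ is admissible. Hence Lemma~\ref{lem_regular} applies to every view whose root has degree at least $k$. Put $\nu=(m-1)d$.

\emph{Step 1: a family of test graphs.} Take $m$ disjoint trees of depth $r$, with roots $a_1,\dots,a_{m-1}$ and $o$. Each root has $2\nu(k+\nu)$ children, and every other vertex of depth less than $r$ has $k$ children. Take also $2\nu$ disjoint cliques of $k$ vertices each.

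An \emph{assignment} sends each child of a root to a clique, in such a way that each clique receives at least $k$ children of each root. It defines a graph $\G$, in which each leaf is joined to all vertices of the clique that receives its ancestor at depth one. Let $S_\beta$ consist of clique $\beta$ and the subtrees sent to it.

The graph $\G$ has minimum degree at least $k$. Every cycle meets a clique, and $o$ is at distance $r+1$ from the cliques, so $o$ lies on no cycle of length at most $2r$. The view of $a_i$ is its own tree, whatever the assignment.

\emph{Step 2: admissible networks.} The sensing graph of $(\G,S_\beta)$ has the $m$ roots as leaders. Delete fewer than $k$ vertices from it. Each surviving tree vertex that is not a leaf keeps a child, so it can descend to a leaf and reach what is left of the clique. Hence $(\G,S_\beta)$ is admissible.

Now delete fewer than $k$ vertices from the sensing graph of $\G^o$. In the same way, every surviving follower reaches a clique. Each clique reaches a leader, because one of its $k$ or more subtrees below $o$ is untouched together with the leader of that subtree. The leaders are mutually adjacent and number at least $k\geq m$. Hence $\G^o$ is admissible.

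There are finitely many assignments, all on the same vertex set. We can therefore fix a target $q$ that, for every assignment, is regular and makes every $L_{S_\beta}$ nonsingular. We also require that any $m$ of its points have the interpolation property in the definition of an $m$-free space.

\emph{Step 3: choice of the assignment.} Let $\M'$ be the space of all $\phi\in\M$ that vanish at $q_{a_1},\dots,q_{a_{m-1}}$. For a child $j$ of $a_i$, define $\Phi_j:\M'\to(\R^d)^{m-1}=\R^\nu$ by placing $T_{a_ij}\phi(q_j)$ in block $i$ and zero in the other blocks. These maps do not depend on the assignment. The vector $\phi(q_j)$ ranges over $\R^d$, and $\sum_jT_{a_ij}=I_d$, so the ranges of the $\Phi_j$ together span $\R^\nu$. Choose a set $J$ of at most $\nu$ children whose maps already have this property.

Assign all children outside $J$ so that each clique receives at least $k$ children of each root. This is possible: divide the children of each root evenly and then discard those in $J$. Let $\Psi_\beta$ be the sum of the maps $\Phi_j$ over the children of $a_1,\dots,a_{m-1}$ sent to clique $\beta$. Choose $\nu$ cliques whose maps $\Psi_\beta$ have the same joint range $Y$ as all $2\nu$ of them. Send the members of $J$ to distinct cliques among the other $\nu$, and update the sums $\Psi_\beta$.

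The joint range of the updated maps contains $Y$, since the chosen cliques are unchanged. For each $j\in J$ it also contains the range of $\Phi_j$ plus a map into $Y$. It thus contains the range of $\Phi_j$, and so it is all of $\R^\nu$.

\emph{Step 4: contradiction.} Apply Lemma~\ref{lem_dual} to the resulting graph and the vertex $o$. We have $\partial S_\beta=\{a_1,\dots,a_{m-1}\}$. By Lemma~\ref{lem_cut}, the vector $(\lambda_{a_1},\dots,\lambda_{a_{m-1}})$ is orthogonal to the range of every $\Psi_\beta$. Hence it is zero. By \eqref{eq_column}, the restriction of $\lambda$ to each $S_\beta$ is then a left null vector of the nonsingular matrix $L_{S_\beta}$. So $\lambda=0$, contrary to Lemma~\ref{lem_dual}.
\end{proof}

The maneuvers that a linear closed loop reproduces form a linear space. Together with the translations, the planar rotations span the first space listed above, and the rotations about the vertical axis of $\R^3$ span the third. For $d\ge3$, the set of all rotations and translations spans the fourth. Theorem~\ref{thm_rot} therefore also applies to a rule that is asked only to translate and rotate the formation, with $m=2$, $m=2$ and $m=d+1$ respectively.

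\subsection{Comparison with Centralized Design}

One may suspect that the obstructions come from ignorance of the leader set rather than from the bounded radius. For scaling and for planar rotation this is not so. Call a network \emph{$2$-rooted} if every follower has two paths to distinct leaders that share only that follower. The construction below uses the complex weights of \cite{Lin14} and closes the loops one at a time, as in \cite{FF}. We use dynamic gains so that one design serves all leader sets.

\begin{proposition}\label{prop_central}
Let $\G$ be a graph. For a.e.\ $q$ there are linear time-invariant relative-position controllers for single-integrator agents that depend on $(\G,q)$, but not on $F$, and that succeed on every $2$-rooted network $(\G,F)$. They succeed for the planar similarities if $d=2$, and for $\M_0$ if $d\ge3$.
\end{proposition}
\begin{proof}
Let $d=2$ and identify $\R^2$ with $\C$. For each agent of degree at least two, consider complex weights with
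\begin{align}\label{eq_weights}
\sum_{j\in\N_i}w_{ij}=1,\qquad\sum_{j\in\N_i}w_{ij}e_{ij}=0 .
\end{align}
Put $\Delta_F=\det(I-[w_{ij}]_{i,j\in F})$.

Suppose $(\G,F)$ is $2$-rooted. Adding all edges between leaders makes $\G$ $2$-connected. By the $st$-numbering theorem \cite{LEC}, the vertices can be numbered so that each follower has a lower and a higher neighbor. Solving \eqref{eq_weights} with these two neighbors alone makes $\Delta_F$ a rational function of $q$. When $q_i$ is the number of $i$, the weights are positive and lead from every follower to a leader, so $\Delta_F\ne0$. Hence, for a.e.\ $q$, $\Delta_F$ is a nonzero polynomial on the affine space \eqref{eq_weights}. Fix weights for which $\Delta_F\ne0$ for all $2$-rooted $F$ at once.

Let agent $i$ obey $p_i=h_i(s)\sum_jw_{ij}p_j$, where $h_i$ is a stable, strictly proper, complex rational function with $h_i(0)=1$. This is realized by applying the proper controller $sh_i/(1-h_i)$ to $\sum_jw_{ij}(p_j-p_i)$. By \eqref{eq_weights}, it remains only to ensure stability.

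Subsets of a $2$-rooted follower set are $2$-rooted. Order the agents, and suppose that all $2$-rooted sets of agents before $i$ are stable. Let $F$ be such a set, possibly empty, with $F\cup\{i\}$ still $2$-rooted. Let $g_F$ be the stable transfer function from $p_i$ through $F$ to $\sum_jw_{ij}p_j$. The set $F\cup\{i\}$ is stable if $1-h_ig_F$ has no zero with $\mathrm{Re}\,s\ge0$. Moreover, $1-g_F(0)=\Delta_{F\cup\{i\}}/\Delta_F\ne0$.

Choose $\gamma\ne0$ and a small $\theta>0$ so that the sector $\{\gamma s^\theta:\mathrm{Re}\,s\ge0\}$ avoids $-1$ and the finitely many numbers $g_F(0)-1$. For $h(s)=1/(1+\gamma s^\theta)$, each function $1-h(s)g_F(0)$ is then bounded away from zero on $\mathrm{Re}\,s\ge0$. This remains true when $h$ is replaced by a close uniform approximation that is a polynomial in $(1-s)/(1+s)$ and keeps the values $h(0)=1$ and $h(\infty)=0$. Put $h_i(s)=h(s/\epsilon)$. For a large fixed $R$, $h_ig_F$ is small where $|s|\ge R\epsilon$. For small $\epsilon$, $g_F(s)$ is close to $g_F(0)$ where $|s|\le R\epsilon$. So $1-h_ig_F$ has no zero with $\mathrm{Re}\,s\ge0$, which completes the induction.

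For $d\ge3$, control the first two coordinates $y_i\in\C$ as above. For each other coordinate $z_i$ use
\[
\dot z_i=\sum_{j\in\N_i}\Big(z_j-z_i-e^z_{ij}\,\mathrm{Re}\,\frac{y_j-y_i}{e^y_{ij}}\Big),
\]
where $e^y_{ij}$ and $e^z_{ij}$ are the corresponding parts of $e_{ij}$. The system is a cascade of the stable $y$-dynamics and a grounded graph Laplacian. Every maneuver in $\M_0$ is an equilibrium of it.
\end{proof}

\section{Examples}

The first example shows the mechanism of Lemma~\ref{lem_dual} in its simplest form. In the plane, take the path $1,a,b,2$ with leaders $1$ and $2$, and the static complex law
\begin{align*}
\dot p_a&=-\kappa_a\big(p_a-w_ap_b-(1-w_a)p_1\big),\\
\dot p_b&=-\kappa_b\big(p_b-w_bp_a-(1-w_b)p_2\big).
\end{align*}
The target forces $w_a=e_{1a}/e_{1b}$ and $w_b=e_{b2}/e_{a2}$. The characteristic polynomial is
\[
s^2+(\kappa_a+\kappa_b)s+\kappa_a\kappa_b\frac{e_{ab}}{e_{1b}e_{a2}}\,(q_2-q_1).
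\]
Suppose each gain is chosen from the agent's own two edges and has positive real part. Neither agent sees that $q_2$ is close to $q_1$, so the gains are continuous near a typical target with $q_2=q_1$. As $q_2$ travels a small circle around $q_1$, the small root winds once around the origin. It must therefore enter the right half-plane.

The second example separates local from centralized scale control for every $r$ and $d$. Take a $2$-connected cubic graph of girth greater than $2r$. Such graphs exist \cite{Wormald}. Join $d+1$ copies in a row, with consecutive copies sharing one vertex, and place one leader in the first copy and one in the last, away from the shared vertices. This network is $2$-rooted, so Proposition~\ref{prop_central} applies. It is not localizable, because the $d+1$ end-to-end vectors are dependent and the copies can be rescaled with both leaders fixed. By Theorem~\ref{thm_scale}, every rule of radius $r$ that satisfies Assumption~\ref{ass} fails on it at a.e.\ target. For $r=1$, a path with $d$ followers between two leaders has the same properties.

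The third example shows that Theorem~\ref{thm_scale} needs some restriction on the graph when the radius is larger. Let $d=2$ and $r=3$. An agent whose view is a $4$-cycle knows that this cycle is its whole component. Let such an agent use the complex law above with gain one, and let all other agents use \eqref{eq_PI}. Assumption~\ref{ass} holds, since a localizable planar $4$-cycle has no two adjacent followers. Near a square target, however, $|w_aw_b|$ is close to $1/2$. The rule then succeeds with two adjacent followers as well, although that network is not localizable.

\section{Conclusion}

We studied linear time-invariant maneuvering laws that are designed from an $r$-hop view, with no labels, knowledge of the leaders or run-time communication. Among them, the bearing-based law cannot be strictly improved upon for translation and scaling, up to null sets of targets. This holds on all graphs for $r=1$, and on graphs of minimum degree at least three and girth greater than $2r$ for $r\ge2$. No such law handles planar rotation, axis-wise scaling or affine maneuvers on all highly connected networks with enough leaders to determine the maneuver. The proofs do not cover time-varying laws or followers that know which agents lead. Nor do they decide whether Theorem~\ref{thm_rot} survives when the number of leaders is guaranteed to exceed $m$.

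\end{document}
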